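# How Much Orthogonality Precludes Tight Generalization Bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gastpar, Nachum, Shafer and Weinberger proved that a learning rule that interpolates with a class of $2^m+1$ functions has no tight generalization bound if the pairwise correlations in the class are at most $1/(1000m)$. We determine how far this theorem extends. First, for correlations at most $\varepsilon\le 1/2$, we show that every estimator of the rule's loss makes a constant error with probability $\Omega(1/\sqrt{1+\varepsilon m})$. Second, we construct a class and an interpolating rule that attain this probability, with a guarantee that covers all population distributions and all sample sizes. Consequently, the original theorem holds exactly when $\varepsilon=O(1/m)$.

## 1 Introduction

A generalization bound for a learning rule $A$ is a number $b(S)$, computed from the training set $S$, that is at least the population loss $L_{\mathcal D}(A(S))$ with high probability. The bound is tight if it is also close to that loss. Some rules have no tight bound, even among bounds designed for that rule alone.

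Gastpar et al. (2024b) traced this obstruction to inductive bias. Suppose that $A$ selects a consistent hypothesis from a class of $2^m+1$ functions on at least $100m^2$ points, with pairwise correlations at most $1/(1000m)$ in absolute value. They proved that, on average over suitable distributions, every estimator based on $m$ training examples misses the loss by nearly $1/4$ with probability at least $0.16$. They concluded that anyone seeking a tight distribution-free bound must rule out a bias towards nearly-orthogonal functions.

The reach of this conclusion depends on the meaning of "nearly". Correlation $1/m$ is a demanding requirement. Yet the explanation they offer, that the rule must jump between very different hypotheses, applies equally well at correlation $m^{-0.99}$ or $1/10$.

> **Question 1.** How small must the correlations in a class be to preclude tight generalization bounds for all of its interpolating rules? What remains of the obstruction when they are larger?

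We answer both parts up to constant factors.

### 1.1 Setting

We use the notion of estimability of Gastpar et al. (2024a,b). Throughout, $n$ is the sample size, $2^m$ is roughly the class size, and $\varepsilon$ bounds the correlations.

**Definition 1 (Estimability).** An *estimator* is a function $\mathcal E$ from samples to $\mathbb R$, which may depend on the learning rule. A rule $A$ is *$(\alpha,\delta,n)$-uniformly estimable* if some estimator satisfies
$$\Pr_{S\sim\mathcal D^n}\big[\,|\mathcal E(S)-L_{\mathcal D}(A(S))|>\alpha\,\big]\le\delta$$
for every distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$.

Such an estimator gives the bound $b=\mathcal E+\alpha$, which is valid and within $2\alpha$ of the loss with probability $1-\delta$. Conversely, a tight bound is itself an accurate estimator.

### 1.2 Examples

The loss is hard to estimate when only a few functions are consistent with the sample, because the rule then outputs the target with intermediate probability. Correlations can make the sample size at which this happens unpredictable. Two examples, included only as motivation, show this effect and why it is hard to obtain for every distribution.

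**Example 1 (Uninformative points).** Take an exactly orthogonal class and add points on which every function equals $+1$, forming an $\varepsilon$ fraction of the domain. Under the uniform marginal, the number of informative examples among $m$ draws fluctuates by about $\sqrt{\varepsilon m}$. However, distributions that avoid the new points restore the original lower bound. □

**Example 2 (Biased functions).** Draw $N$ functions whose values are independently $+1$ with probability $p=(1+\sqrt\varepsilon)/2$. For a sample of distinct points with $n_+$ positive and $n_-$ negative labels, the expected number of consistent functions is $Np^{n_+}(1-p)^{n_-}$. Its logarithm fluctuates by about $\sqrt{\varepsilon n}$ when both labels are common. It does not fluctuate when all labels are positive. □

### 1.3 Our Results

Our first result extends the lower bound from correlation $1/(1000m)$ to correlation $1/2$.

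**Theorem (Informal version of Theorem 1).** *For every class of about $2^m$ functions with correlations at most $\varepsilon\le1/2$, there is a sample size at which the loss of every interpolating rule is misestimated by $(1-\varepsilon)/4$ with probability $\Omega(1/\sqrt{1+\varepsilon m})$.*

Moment calculations locate the time at which the target is identified only within a window of width about $\varepsilon m$. We show that once the target is fixed, this time typically varies by only $O(\sqrt{1+\varepsilon m})$. Targets with similar identification times then form a hard collection.

Our main result is that this bound cannot be improved.

**Theorem (Informal version of Theorem 2).** *Whenever $\varepsilon m$ is large, there is a class of $2^m+1$ functions with correlations at most $\varepsilon$, and a deterministic interpolating rule, whose loss can be estimated to within $O(\sqrt\varepsilon+\log^2m/\sqrt n)$ with failure probability $O(1/\sqrt{\varepsilon m})$. This holds for every distribution and every sample size $n$.*

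Thus a rule can be confined to functions with correlations $m^{-0.99}$, or even $(\log\log m)/m$, and still have an asymptotically tight distribution-free bound.

The construction repairs Example 2 recursively. We arrange the labeled points in a binary tree and attach a family of biased functions to each internal node. A distribution can remove the fluctuations of a node's family by concentrating on one child. But then the child's family, which has a stronger bias on a smaller region, supplies more of the consistent functions and fluctuates in turn. If the distribution concentrates on a leaf, repeated examples create the fluctuations instead.

### 1.4 Related Works

The closest work is Section 2.2 of Gastpar et al. (2024b), described above. The last step of our lower bound (Fact 1) is their argument. Gastpar et al. (2024a) and Feldman et al. (2026a) prove inestimability for particular classes and selection rules by similar reasoning.

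Feldman et al. (2026b, Theorem 1.1) show that every rule on a domain of size $o(n^2/\log^2n)$ is estimable. Random classes with correlations at most $\varepsilon$ exist on $O(m/\varepsilon^2)$ points, so their result implies that inestimability at sample size $m$ can fail when $\varepsilon\gg\log m/\sqrt m$. This leaves open the range between $1/m$ and $\log m/\sqrt m$, which Theorem 2 settles. They also show that estimating the losses of all rules on $d$ points with failure probability $o(1/\sqrt n)$ requires $\Omega(d)$ examples. At constant $\varepsilon$, Theorem 1 gives a failure probability of order $1/\sqrt n$ for every interpolating rule of every well-separated class.

Square-root transition windows are familiar from channel dispersion (Polyanskiy et al., 2010) and from threshold theorems for linear codes of large distance (Tillich and Zémor, 2000). Theorem 1 assumes no linear structure, and its window shrinks with the correlation. Our estimator uses a weighted Good–Turing statistic (Good, 1953; McAllester and Schapire, 2000; see also Feldman et al., 2026a). Our treatment of repeated examples rests on the phenomenon behind sample amplification (Axelrod et al., 2020), which Feldman et al. (2026b) applied to estimability.

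### 1.5 Preliminaries

Domains $\mathcal X$ are finite. We write $L_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$, and $L_S(h)$ for the empirical loss. The *correlation* of $f,g:\mathcal X\to\mathbb R$ is $\langle f,g\rangle=\mathbb E[f(x)g(x)]$ for uniform $x$, and $\|f\|^2=\langle f,f\rangle$. The uniform distribution on the graph of $f$ is $\mathcal D_f$. Implicit constants are universal unless stated otherwise.

**Definition 2.** A class $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ is *$\varepsilon$-orthogonal* if $|\langle f,g\rangle|\le\varepsilon$ for all distinct $f,g\in\mathcal F$. Let $\mathcal F_S$ be the set of members of $\mathcal F$ consistent with $S$. A rule $A$ is *$\mathcal F$-interpolating* if $A(S)\in\mathcal F_S$ whenever $\mathcal F_S\neq\varnothing$.

**Fact 1 (Gastpar et al., 2024b).** *Suppose that, conditioned on information that includes $S$, the target is uniform on $\mathcal F_S$, where $2\le|\mathcal F_S|\le K$. Suppose also that each member of $\mathcal F_S$ has loss at least $2\alpha$ when another member is the target. Then for every $\mathcal F$-interpolating rule, every estimator errs by at least $\alpha$ with conditional probability at least $1/K$.*

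*Proof.* An estimate of at least $\alpha$ errs when $A(S)$ is the target. A smaller estimate errs when it is not. Both events have probability at least $1/K$. ∎

## 2 Inestimability Beyond Near-Orthogonality

**Theorem 1.** *There is a constant $c>0$ as follows. Let $m\ge256$ be an integer and $\varepsilon\in[0,1/2]$. Let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ satisfy $2^m\le|\mathcal F|\le2^{m+1}$ and $\langle f,g\rangle\le\varepsilon$ for all distinct $f,g\in\mathcal F$.*

*(a) There are a sample size $n$ with $m-11\le n\le\lceil(1+3\varepsilon)m\rceil$ and a subset $\mathcal G\subseteq\mathcal F$ such that, for every $\mathcal F$-interpolating rule $A$ and every estimator $\mathcal E$,*
$$\Pr_{f\sim U(\mathcal G),\,S\sim\mathcal D_f^n}\Big[|\mathcal E(S)-L_{\mathcal D_f}(A(S))|\ge\frac{1-\varepsilon}4\Big]\ge\frac c{\sqrt{1+\varepsilon m}}.$$

*(b) For every $n\ge(1+4\varepsilon)m+2$ there is a collection $\mathbb D$ of $\mathcal F$-realizable distributions with a common marginal such that, for all such $A$ and $\mathcal E$,*
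$$\Pr_{\mathcal D\sim U(\mathbb D),\,S\sim\mathcal D^n}\Big[|\mathcal E(S)-L_{\mathcal D}(A(S))|\ge\frac{1-\varepsilon}4\cdot\frac{m-11}n\Big]\ge\frac c{\sqrt{\min\{n-m,\,m\}}}.$$

The proof is in Appendix A. The theorem needs only a one-sided bound on the correlations and makes no assumption on the domain size. Part (b) gives the probability of part (a) at the prescribed sample size $\lceil(1+4\varepsilon)m\rceil+2$.

## 3 An Estimable Rule for Nearly-Orthogonal Functions

**Theorem 2.** *There is a constant $C$ as follows. Let $m\in\mathbb N$ and $\varepsilon\in(0,1]$ satisfy $\varepsilon m\ge C$. Then there exist a finite set $\mathcal X$ with $|\mathcal X|\ge100m^2$, an $\varepsilon$-orthogonal class $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ with $|\mathcal F|=2^m+1$, a deterministic $\mathcal F$-interpolating rule $A$, and an estimator $\mathcal E$ such that, for every $n\ge1$ and every distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$,*
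$$\Pr_{S\sim\mathcal D^n}\Big[|\mathcal E(S)-L_{\mathcal D}(A(S))|>C\Big(\sqrt\varepsilon+\frac{\ln^2m}{\sqrt n}\Big)\Big]\le\frac C{\sqrt{\varepsilon m}}.$$

The proof is in Appendix B. The distribution need not be realizable, and the estimator does not know its marginal. The construction uses the probabilistic method. We do not optimize constants or claim computational efficiency.

## 4 A Sharp Threshold

Consider all $\varepsilon$-orthogonal classes of size $2^m+1$ and all their interpolating rules. Let $\delta^*_\alpha(\varepsilon,m)$ be the infimum of those $\delta$ for which one of these rules is $(\alpha,\delta,n)$-uniformly estimable for all $n\ge m/2$.

**Corollary 3.** *Fix $\alpha\in(0,1/8)$.*

*(i) For all large $m$ and all $\varepsilon\in[0,1/2]$, with constants depending only on $\alpha$,*
$$\delta^*_\alpha(\varepsilon,m)=\Theta\Big(\frac1{\sqrt{1+\varepsilon m}}\Big).$$

*(ii) Let $\varepsilon(m)\in[0,1/2]$. The following holds if and only if $\varepsilon(m)=O(1/m)$: there is $\delta>0$ such that, for all large $m$, no interpolating rule of an $\varepsilon(m)$-orthogonal class of size $2^m+1$ is $(\alpha,\delta,m)$-uniformly estimable.*

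*Proof.* (i) The lower bound is Theorem 1(a). For the upper bound, apply Theorem 2 with $\varepsilon'=\min\{\varepsilon,(\alpha/2C)^2\}$. If $\varepsilon'm<C$, the trivial bound $\delta^*_\alpha\le1$ suffices.

(ii) If $\varepsilon(m)m$ is unbounded, apply Theorem 2 with $\min\{\varepsilon(m),m^{-1/2}\}$ along a subsequence. Both the precision and the failure probability tend to zero.

For the converse, use a uniform target and the uniform marginal. There are at most $2^{m-2}$ labelings of $m-2$ points. Hence, with probability at least $3/4$, some other function is consistent with the first $m-2$ examples. It survives two more with probability at least $1/16$. Also $\mathbb E|\mathcal F_S|-1\le(1+\varepsilon)^m\le e^{\varepsilon m}$. By Markov's inequality, $2\le|\mathcal F_S|\le65e^{\varepsilon m}$ with probability at least $3/64-1/64$. Fact 1 gives an error of at least $1/8$ with probability at least $e^{-\varepsilon m}/2080$. ∎

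## Appendix A. Proof of Theorem 1

Let $N=|\mathcal F|$. For use in part (b), we allow the wider range $2^{m-1}\le N\le2^{m+1}$ here and in Appendix C.

Draw a uniform target $f^*\in\mathcal F$ and independent uniform points $X_1,X_2,\dots$. Let $S_n$ be the first $n$ labeled examples and let $N_n=|\mathcal F_{S_n}|$. Given $S_n$, the target is uniform on $\mathcal F_{S_n}$. Let $u_n$ be the average of the functions in $\mathcal F_{S_n}$. The correlation bound gives
$$\|u_n\|^2\le\varepsilon+\frac{1-\varepsilon}{N_n},\qquad \mathbb E[N_n-1]\le N\Big(\frac{1+\varepsilon}2\Big)^n.\tag{1}$$
Put $R_n=2N_{n+1}/N_n$. Given $S_n$ and $X_{n+1}$, and writing $u=|u_n(X_{n+1})|$,
$$R_n=1\pm u\quad\text{with probability}\quad(1\pm u)/2.\tag{2}$$
For an integer $L$ with $1\le L<N$, let $T_L=\min\{n:N_n\le L\}$. By (1), it has finite expectation.

**Claim A.1.**

*(i) For every $\ell\ge1$, the expected number of times $n$ with $\ell<N_n\le2\ell$ is at most $16$.*

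*(ii) For $\theta\in(0,1]$, $\ \mathbb E\sum_{n<T_L}(L/N_n)^\theta\le32/\theta$.*

*(iii) For $s\in(0,1)$, $\ \Pr[N_{T_L}\le sL]\le64s$.*

*Proof.* If $N_n\ge2$, then (1) and (2) give $\mathbb E[N_{n+1}\mid S_n]=N_n(1+\|u_n\|^2)/2\le\frac78N_n$. Consider the first time at which $N_n\le2\ell$. By Markov's inequality, the count still exceeds $\ell$ after $j$ further steps with probability at most $2(7/8)^j$. Summing over $j\ge0$ proves (i).

Applying (i) with $\ell=2^iL$ bounds the expectation in (ii) by $16/(1-2^{-\theta})\le32/\theta$.

For (iii), the point $X_{n+1}$ splits $\mathcal F_{S_n}$ into at most two parts. The target lies in a part of size at most $sL$ with conditional probability at most $2sL/N_n$. Sum over $n<T_L$ and use (ii). ∎

Set $K=256$, $T=T_K$, $\tau(f)=\mathbb E[T\mid f^*=f]$ and $w=2\sqrt{1+\varepsilon m}$. The next lemma is proved in Appendix C.

**Lemma A.2.** $\mathbb E|T-\tau(f^*)|=O(w)$.

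Let $I=\{m-11,\dots,\lceil(1+3\varepsilon)m\rceil\}$. For $\mathcal G\subseteq\mathcal F$, let $B_n(\mathcal G)$ be the event that $2\le N_n\le K$ and $\mathcal F_{S_n}\subseteq\mathcal G$.

**Claim A.3.** *There are a nonempty $\mathcal G\subseteq\mathcal F$ and an interval $I_*\subseteq I$ of $O(w)$ integers such that*
$$\sum_{n\in I_*}\Pr[B_n(\mathcal G)\mid f^*\in\mathcal G]\ge\frac1{12}.$$

*Proof.* We exclude three events of probability at most $1/4$ each.

- *$T\notin I$.* There are at most $2^n$ labelings of $n$ points, so $\Pr[N_n\le K]\le K2^n/N$. Thus $\Pr[T\le m-12]\le1/8$. The function $(1+3\varepsilon)(1-\log_2(1+\varepsilon))$ is concave on $[0,1/2]$ and is at least $1$ at both endpoints. So (1) gives $\mathbb E[N_n-1]\le2$ at $n=\max I$, and $\Pr[T>\max I]\le2/K$.
- *$N_T=1$.* Apply Claim A.1(iii) with $L=K$ and $s=1/K$.
- *Some $g\in\mathcal F_{S_T}$ has $|\tau(g)-T|>W$.* Given $S_T$, the target is uniform on at most $K$ functions. This event therefore has probability at most $K\Pr[|\tau(f^*)-T|>W]$. By Lemma A.2, this is at most $1/4$ for some positive integer $W=O(w)$.

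Cut $I$ into consecutive intervals $I_i$ of $W$ integers, the last possibly shorter. Let $\mathcal G_i$ consist of the functions $g$ with $\tau(g)$ within distance $W$ of $I_i$. Each function lies in at most three of these sets, so $\sum_i\Pr[f^*\in\mathcal G_i]\le3$. On the other hand, we have shown that
$$\sum_i\sum_{n\in I_i}\Pr[B_n(\mathcal G_i)]\ge\frac14.$$
Since $B_n(\mathcal G_i)$ implies $f^*\in\mathcal G_i$, some $i$ satisfies the claim. ∎

*Proof of Theorem 1.* (a) By Claim A.3, some $n\in I_*$ has $\Pr[B_n(\mathcal G)\mid f^*\in\mathcal G]=\Omega(1/w)$. Draw the target uniformly from $\mathcal G$. On $B_n(\mathcal G)$ its posterior is uniform on all of $\mathcal F_{S_n}$. Distinct functions disagree with probability at least $(1-\varepsilon)/2$, so Fact 1 applies.

(b) Fix $x_0\in\mathcal X$, and choose $y_0$ so that $\mathcal F'=\{f\in\mathcal F:f(x_0)=y_0\}$ contains at least half of $\mathcal F$. Apply Claim A.3 to $\mathcal F'$ to obtain $\mathcal G$ and $I_*$. Let $j_0=\min I_*$ and $p=j_0/n$. The common marginal tosses a coin, returning a uniform point with probability $p$ and $x_0$ otherwise. The collection $\mathbb D$ labels this marginal by the members of $\mathcal G$.

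Condition on the $n$ coins, and suppose that $j\in I_*$ of them chose a uniform point. Since $j<n$, the sample contains $(x_0,y_0)$. Hence $\mathcal F_S$ consists of the members of $\mathcal F'$ that are consistent with the $j$ uniform examples. By Fact 1 and Claim A.3, an error of at least $p(1-\varepsilon)/4$ occurs with probability at least
$$\frac1{12K}\min_{j\in I_*}\Pr[\mathrm{Bin}(n,p)=j].$$
Both $j_0$ and $n-j_0$ are at least $1+\varepsilon m$, so $np(1-p)\ge(1+\varepsilon m)/2$. Also $(j-np)^2=O(1+\varepsilon m)$ on $I_*$. By Fact E.3, the minimum is $\Omega(1/\sqrt{\min\{n-m,m\}})$. Finally, $p\ge(m-11)/n$. ∎

## Appendix B. Proof of Theorem 2

After decreasing $\varepsilon$ by at most a constant factor, we may assume that $\varepsilon=2^{-J}$ for an integer $J$, and that $J$ and $\varepsilon m$ exceed sufficiently large constants. We may also ignore the requirement $|\mathcal X|\ge100m^2$. Indeed, we can replace each point by $100m^2$ copies and let the functions, the rule and the estimator treat all copies alike.

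### B.1 The Construction

**The tree.** Let $\mathcal X=\{0,1\}^J\times[s]$ with $s=32m/\varepsilon$, and let $\mathcal Z=\mathcal X\times\{\pm1\}$. Then $|\mathcal X|=32m/\varepsilon^2$ and $|\mathcal Z|\le m^3$. For $z=(x,y)$, write $\bar z=(x,-y)$.

The *address* of $(x,y)$ is $(y,x_1,\dots,x_J)$. A *node* of depth $j$ is the set of all $z\in\mathcal Z$ whose address has a given prefix of length $j$. The root is $\mathcal Z$. The leaves have depth $J+1$ and size $s$, and all other nodes are *internal*. There are fewer than $4/\varepsilon\le m$ nodes.

**The biases.** For $0\le j\le J$, let
$$a_j=10^{-4}\,2^{j/2}\sqrt\varepsilon\le10^{-4}.$$
Each internal node $v$ has a function $b_v:\mathcal Z\to\mathbb R$ with $b_v(\bar z)=-b_v(z)$.

- At the root, $b_v(x,y)=0.01a_0y$.
- At depth $j\ge1$, $b_v$ equals $a_j$ on the first child of $v$ and $1.01a_j$ on the second. It vanishes at $z$ if neither $z$ nor $\bar z$ lies in $v$.

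Put $p_v=(1+b_v)/2\in[1/3,2/3]$. Let $\pi_v$ be the product distribution on functions $g\in\{\pm1\}^{\mathcal X}$ with $\Pr[g(x)=y]=p_v(x,y)$. Let $\omega$ be the distribution on internal nodes with weight proportional to $1$ at the root and to $e^{-0.75a_jm}$ at each node of depth $j\ge1$.

**The class.** Let $N=2^m+1$. A *tagged function* is a pair $(v,g)$. Include each such pair in $\mathcal F$ independently with probability $N\omega_v\pi_v(g)$, which is at most $N(2/3)^{|\mathcal X|}\le1$. The functions will be distinct in the realization we finally select.

We identify a sample with its set of distinct labeled points in expressions such as $z\in S$, $|S\cap v|$ and $\mathcal D(S)$. A sample is *clean* if it contains no pair $z,\bar z$. Define
$$\lambda_v(S)=N\omega_v\prod_{z\in S}p_v(z)$$
for clean $S$, and $\lambda_v(S)=0$ otherwise. Then $\lambda(S)=\sum_v\lambda_v(S)$ is the expected size of $\mathcal F_S$.

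**The rule.** If $\mathcal F_S=\varnothing$, let $A(S)$ be the constant function $\mathbf 1$. Otherwise, for $n\le m^2$, choose $A(S)$ uniformly from $\mathcal F_S$, independently for each multiset of examples. These choices are made once, so the resulting rule is deterministic. For $n>m^2$, choose any member of $\mathcal F_S$.

**The estimator.** For $S=(z_1,\dots,z_n)$, let
$$\widehat M_v(S)=\frac1n\sum_{i:\ z_i\text{ occurs once in }S}(1-p_v(z_i)).$$
If $\mathcal F_S=\varnothing$ or $n>m^2$, set $\mathcal E(S)=L_S(A(S))$. Otherwise, let $v$ be the tag of $A(S)$ and set
$$\mathcal E(S)=\begin{cases}0&\text{if }|\mathcal F_S|>2\lambda(S),\\ \widehat M_v(S)&\text{if }|\mathcal F_S|\le2\lambda(S).\end{cases}$$

For $n<\ln^4m$ the theorem is trivial, since $\mathcal E\in[0,1]$. For $n>m^2$ and $|\mathcal F|=N$, Hoeffding's inequality and a union bound show that the error exceeds $\sqrt\varepsilon$ with probability at most $2(N+1)e^{-2\varepsilon m^2}\le1/m$. From now on, $\ln^4m\le n\le m^2$.

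### B.2 Regular Samples

Fix $\mathcal D$ and $n$. Put
$$t=\frac{10\ln m}n,\qquad\gamma=\frac{\ln^2m}{\sqrt n},$$
so that $e^{-tn}=m^{-10}$ and $4t\le\gamma$. Define
$$M(S)=1-\mathcal D(S),\qquad M_v(S)=\sum_{z\notin S}\mathcal D(z)(1-p_v(z)),\qquad H(S)=\mathcal D(\{z:\bar z\in S\}).$$
Call $S$ *regular* if the following hold:

1. $S$ contains every $z$ with $\mathcal D(z)>t$.
2. If $S$ is clean, then $H(S)\le2t$.
3. $|\widehat M_v(S)-M_v(S)|\le\gamma$ for every internal node $v$.
4. $|L_S(\mathbf 1)-L_{\mathcal D}(\mathbf 1)|\le\gamma$.

Call $(v,g)$ *atypical* for $S$ if $g$ is consistent with $S$ and $|L_{\mathcal D}(g)-M_v(S)|>\gamma$.

**Claim B.1.** *A sample $S\sim\mathcal D^n$ is regular with probability $1-O(1/m)$. For each clean regular $S$, the expected number of atypical members of $\mathcal F$ is at most $\lambda(S)/m$.*

*Proof.* Condition 1 fails with probability at most $m^3e^{-tn}$. Condition 4 follows from Hoeffding's inequality.

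If Condition 2 fails, then one half $S'$ of the sample has $H(S')>t$, and the other half avoids the set $\{z:\bar z\in S'\}$. This has probability at most $2e^{-t\lfloor n/2\rfloor}$.

For Condition 3, let $M_v^\circ$ be the part of $M_v$ that comes from points of mass at most $t$. Under Condition 1, $M_v^\circ=M_v$. We have
$$|\mathbb E\widehat M_v-\mathbb EM_v^\circ|\le\sum_z\mathcal D(z)^2(1-\mathcal D(z))^{n-1}+e^{-tn}\le\frac1n+m^{-10}\le\frac\gamma2.$$
Changing one example changes $\widehat M_v-M_v^\circ$ by at most $2/n+t\le2t$. By McDiarmid's inequality, it deviates from its mean by more than $\gamma/2$ with probability at most $2e^{-\ln^2m/800}$. Take a union bound over the nodes.

Now fix a clean regular $S$, and draw $g\sim\pi_v$ conditioned on consistency with $S$. Its values at unseen inputs remain independent with their original laws. The mean of $L_{\mathcal D}(g)$ is within $H(S)\le\gamma/2$ of $M_v(S)$. Changing $g$ at an unseen input $x$ changes the loss by at most $\min\{t,\mathcal D(x,1)+\mathcal D(x,-1)\}$, and the squares of these numbers sum to at most $t$. Hence $(v,g)$ is atypical with probability at most $2e^{-\gamma^2/(2t)}\le1/m$. Multiply by $\lambda_v(S)$ and sum over $v$. ∎

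The tree is designed to make the next lemma true. It says that $\lambda(S)$ is rarely comparable to the number of consistent functions with small loss. It is proved in Appendix D.

**Lemma B.2.** *Let $\mathcal G$ be any set of tagged functions, each with loss at most $t$ under $\mathcal D$. Put $\kappa(S)=1+|\mathcal G_S|$ and $V=\lambda\kappa/(\lambda+\kappa)^2$. Then*
$$\mathbb E_{S\sim\mathcal D^n}\Big[V(S)\,\mathbb 1\big\{1/m\le\lambda(S)\le m^6,\ M(S)\ge\sqrt\varepsilon\big\}\Big]=O\Big(\frac1{\sqrt{\varepsilon m}}\Big).$$

### B.3 A Single Distribution

Say that the estimator *fails* on $S$ if its error exceeds $\sqrt\varepsilon+7\gamma$.

**Claim B.3.** *For fixed $\mathcal D$ and $n$, with probability at least $1-3e^{-m^5/2}$ over $(\mathcal F,A)$, the estimator fails on $S\sim\mathcal D^n$ with probability $O(1/\sqrt{\varepsilon m})$.*

*Proof.* Call $S$ *open* if it is clean and regular and $M(S)>\sqrt\varepsilon+6\gamma$. This property does not depend on $(\mathcal F,A)$.

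The estimator cannot fail on a regular sample with $\mathcal F_S=\varnothing$, by Condition 4. Nor can it fail on any other regular sample that is not open, because the loss then lies in $[0,M(S)]$ and the estimate lies in $[0,M(S)+\gamma]$. By Claim B.1, it remains to treat open samples.

Call a tagged function *accurate* if its loss is at most $t$, and let $\mathcal G$ be the set of accurate members of $\mathcal F$. For an open $S$, let $k$ and $\ell$ count the accurate and the inaccurate members of $\mathcal F_S$. Let $\ell'$ count the members that are both inaccurate and atypical. Put $\kappa=1+k$, and define $V$ as in Lemma B.2. Since $M_v(S)\ge M(S)/3>2\gamma$, every accurate consistent function is atypical. So Claim B.1 gives, over the choice of $\mathcal F$,
$$\mathbb Ek\le\lambda/m,\qquad\mathbb E\ell'\le\lambda/m,\qquad(1-1/m)\lambda\le\mathbb E\ell\le\lambda.\tag{3}$$
We expose the randomness in three steps.

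*Step 1: the accurate functions.* By Chernoff's bound, $k\ge6\lambda/m+m^5$ has probability at most $2^{-m^5}$ for each open $S$. There are at most $m^{3m^2}$ samples. So, except with probability $e^{-m^5/2}$, no open sample satisfies this inequality. Fix such a $\mathcal G$.

On open samples with $\lambda>m^6$ we then have $V\le\kappa/\lambda=O(1/m)$. On those with $\lambda<1/m$ we have $V\le1/m$. Together with Lemma B.2, this gives
$$\mathbb E_S\big[V\,\mathbb 1\{S\text{ open}\}\big]=O(1/\sqrt{\varepsilon m}).\tag{4}$$

*Step 2: the inaccurate functions.* Their inclusion is independent of Step 1. For an open $S$, let $q(S)$ be the fraction of choices of $A(S)\in\mathcal F_S$ that cause failure, with $q(S)=0$ if $\mathcal F_S$ is empty. If $k+\ell>2\lambda$, only an inaccurate choice can cause failure. If $k+\ell\le2\lambda$, only an atypical choice can. We claim that $q\le Q$, where
$$Q=\begin{cases}2(\ell+2\lambda)/\kappa&\text{if }\lambda\le\kappa,\\[2pt] 2(k+\ell')/\lambda+\min\{1,\,4(\ell-\lambda)^2/\lambda^2\}&\text{if }\lambda>\kappa.\end{cases}$$

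For the first line, a nonempty $\mathcal F_S$ has $k+\ell\ge\kappa/2$. If $k+\ell>2\lambda$, this gives $q\le2\ell/\kappa$. Otherwise it gives $4\lambda/\kappa\ge1$.

For the second line, $Q\ge1$ unless $k\le\lambda/2$ and $|\ell-\lambda|\le\lambda/2$. In that case $\lambda/2\le k+\ell\le2\lambda$, so $q\le2(k+\ell')/\lambda$.

The variable $\ell$ is a sum of independent indicators, so $\operatorname{Var}\ell\le\lambda$. Using (3), the expectation over the inaccurate functions satisfies
$$\mathbb EQ\le6\min\{\lambda/\kappa,\kappa/\lambda\}+6/m\le24V+6/m.$$
Let $\Gamma=\mathbb E_S[Q\,\mathbb 1\{S\text{ open}\}]$. By (4), $\mathbb E\Gamma=O(1/\sqrt{\varepsilon m})$.

Adding or removing one inaccurate pair $h=(v,g)$ changes $Q(S)$ only when $g$ is consistent with $S$, and then by at most $6/\max\{1,\lambda(S)\}$. So it changes $\Gamma$ by at most
$$c_h=6\,\mathbb E_S\Big[\frac{\mathbb 1\{g\text{ is consistent with }S\}}{\max\{1,\lambda(S)\}}\Big]\le6(1-t)^n\le6m^{-10}.$$
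If $r_h$ is the inclusion probability of $h$, the definition of $\lambda$ gives $\sum_hr_hc_h\le6$. Hence $\sum_hr_hc_h^2\le36m^{-10}$. By Fact E.2, $\Gamma\le\mathbb E\Gamma+1/m$ except with probability $e^{-m^5}$. Fix such an $\mathcal F$.

*Step 3: the rule.* The probability of drawing an open sample on which the estimator fails is now a sum of independent variables, one for each multiset. Its mean is at most $\Gamma$. An open multiset has probability at most $(1-M(S))^n\le m^{-10}$, so the squared ranges of these variables sum to at most $m^{-10}$. By Hoeffding's inequality, the sum exceeds $\Gamma+1/m$ with probability at most $e^{-2m^8}$. ∎

### B.4 All Distributions

*Proof of Theorem 2.* Let $\mathcal N$ be the set of distributions on $\mathcal Z$ whose point masses are multiples of $m^{-7}$. Then $|\mathcal N|\le(m^7+1)^{m^3}\le e^{m^4}$, and every distribution is within $\ell_1$ distance $m^{-4}$ of a member of $\mathcal N$. Except with probability $e^{-m^4}$, the conclusion of Claim B.3 holds for all $\mathcal D\in\mathcal N$ and all $\ln^4m\le n\le m^2$.

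Next we check orthogonality. At depth $j\ge1$, the function $b_v(\cdot,1)$ is supported on a $2^{1-j}$ fraction of $\mathcal X$. So
$$\|b_v(\cdot,1)\|^2\le(1.01a_j)^2\,2^{1-j}\le\varepsilon/2,$$
and the bound $\varepsilon/2$ also holds at the root. For independent $g\sim\pi_v$ and $g'\sim\pi_{v'}$, Cauchy–Schwarz gives $|\mathbb E\langle g,g'\rangle|\le\varepsilon/2$. Hoeffding's inequality then gives
$$\Pr[|\langle g,g'\rangle|>\varepsilon]\le2e^{-|\mathcal X|\varepsilon^2/8}=2e^{-4m}.$$
Thus, except with probability $2N^2e^{-4m}$, every two members of $\mathcal F$ have correlation at most $\varepsilon$ in absolute value. In particular, they are distinct as functions.

By Fact E.4, $|\mathcal F|=N$ with probability at least $1/(4N)$. This exceeds $e^{-m^4}+2N^2e^{-4m}$, so some realization of $(\mathcal F,A)$ has all three properties.

Finally, moving from an arbitrary $\mathcal D$ to a nearby member of $\mathcal N$ changes every loss by at most $m^{-4}$. For $n\le m^2$, it changes the law of the sample by at most $m^{-2}$ in total variation. Both changes are absorbed in $C$. ∎

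## Appendix C. Concentration of the Identification Time

*Proof of Lemma A.2.* We first treat the earlier time $T_m\le T$, and then compare the two times.

*Step 1: the time $T_m$.* Define $\psi(r)=\max\{0,\,1-(m/r)^{1/w}\}$. By Claim A.1(ii),
$$\sum_{n\ge0}\mathbb E\big|\mathbb 1\{n<T_m\}-\psi(N_n)\big|\le32w.\tag{5}$$
Given $f^*$, the count $N_{n+1}$ is a symmetric function of $n+1$ independent points. The Efron–Stein inequality gives
$$\mathbb E\operatorname{Var}(\psi(N_{n+1})\mid f^*)\le(n+1)\,\mathbb E\Delta_n^2,\qquad\text{where }\Delta_n=\psi(N_{n+1})-\psi(N_n/2).$$
If $N_n\le m$, then $\Delta_n=0$. Otherwise $|\Delta_n|\le(2m/N_n)^{1/w}|R_n^{-1/w}-1|$.

Consider the two outcomes in (2). For $r=1+u$, we have $|r^{-1/w}-1|\le u/w$. For $r=1-u>0$, convexity in the exponent and $w\ge2$ give $r^{-1/w}-1\le(2/w)(r^{-1/2}-1)$. This outcome has probability $r/2$, so it contributes at most $2(1-\sqrt r)^2/w^2\le2u^2/w^2$ to the second moment. Therefore, when $N_n>m$, (1) gives
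$$\mathbb E[(R_n^{-1/w}-1)^2\mid S_n]\le\frac{3(\varepsilon+1/m)}{w^2}\le\frac1m.$$
It follows that
$$\mathbb E\Delta_n^2\le\frac2m\,\mathbb E\big[\mathbb 1\{n<T_m\}(m/N_n)^{2/w}\big].$$
Multiply by $n+1$ and sum. The terms with $n<3m$ contribute $O(w)$, by Claim A.1(ii). The remaining terms contribute $O(1)$, because $\Pr[n<T_m]\le2^{m+1}(3/4)^n$ by (1). Hence
$$\sum_{n\ge0}\mathbb E\operatorname{Var}(\psi(N_n)\mid f^*)=O(w).\tag{6}$$

Let primes denote a second run with the same target and independent points. Then
$$|T_m-T_m'|=\sum_{n\ge0}\big(\mathbb 1\{n<T_m\}-\mathbb 1\{n<T'_m\}\big)^2.$$
Insert $\psi(N_n)$ and $\psi(N_n')$ between the two indicators, and use $(a+b+c)^2\le3(a^2+b^2+c^2)$. By (5) and (6), $\mathbb E|T_m-T_m'|=O(w)$.

*Step 2: from $T_m$ to $T$.* By the definition of $R_n$,
$$(T-T_m)\ln2=\ln N_{T_m}-\ln N_T+\sum_{T_m\le n<T}\ln R_n.$$
We have $0\le\ln N_T\le\ln K$. Integrating Claim A.1(iii) gives $\mathbb E|\ln N_{T_m}-\ln m|\le64$. By (2) and (1),
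$$\mathbb E[\,|\ln R_n|\mid S_n]\le2\|u_n\|\le2\sqrt\varepsilon+2N_n^{-1/2}.$$
The event $T_m\le n<T$ is determined by $S_n$. By Claim A.1(i) and (ii), $\mathbb E[T-T_m]=O(\ln m)$ and $\mathbb E\sum_{n<T}N_n^{-1/2}=O(1)$. Thus
$$\mathbb E|T-T_m-\log_2m|=O(1+\sqrt\varepsilon\ln m)=O(w).$$
Together, the two steps give $\mathbb E|T-T'|=O(w)$. Jensen's inequality gives $\mathbb E|T-\tau(f^*)|\le\mathbb E|T-T'|$. ∎

## Appendix D. Anti-Concentration for Every Distribution

We use the notation of Appendix B. Call an internal node *active* if its mass under $\mathcal D$ exceeds $1/2$ and both its children have mass below $0.99$. Each depth has at most one active node.

**Claim D.1.** *Suppose that every leaf has mass below $1/2$. Let $S$ be a clean sample with $\big||S\cap v|/m-\mathcal D(v)\big|\le10^{-3}$ for every node $v$. Then $\lambda_v(S)\le e^{-0.03a_0m}\lambda(S)$ for every inactive internal node $v$.*

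*Proof.* Up to an additive term that does not depend on $v$, the quantity $\frac1m\ln\lambda_v(S)$ equals
$$\beta_v=\frac1m\sum_{z\in S}\ln(1+b_v(z))-0.75a_j\mathbb 1\{j\ge1\},$$
where $j$ is the depth of $v$. At the root, $|\beta_v|\le0.02a_0$. For $j\ge1$, a summand lies in $[0.999a_j,1.01a_j]$ if $z\in v$, and in $[-1.02a_j,0]$ otherwise. Therefore:

- Always, $\beta_v\le(1.01\cdot1.001-0.75)a_j\le0.27a_j$.
- If $\mathcal D(v)\le1/2$, then $\beta_v\le(1.01\cdot0.501-0.75)a_j\le-0.24a_j$.
- If $\mathcal D(v)\ge0.99$, then $\beta_v\ge(0.999\cdot0.989-1.02\cdot0.012-0.75)a_j\ge0.22a_j$.

An inactive node of mass at most $1/2$ falls below the root by at least $0.2a_0$. Any other inactive node $v$, including the root, has a child $v'$ of mass at least $0.99$. That child is internal, by the assumption on leaves. So $\beta_{v'}-\beta_v\ge(0.22\sqrt2-0.27)a_j\ge0.03a_0$. ∎

*Proof of Lemma B.2.* Call $S$ *critical* if $1/m\le\lambda(S)\le m^6$. A critical sample is clean. Since $|\ln(1+b_v)|\le1.02\cdot10^{-4}$ and $m$ is large, it also satisfies
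$$\big||S|/m-1\big|\le2\cdot10^{-4}.\tag{7}$$
We may therefore assume that $n\ge m/2$. Then $t=O(1/\sqrt m)$.

*Adding one example.* Let $\lambda_*$ denote either $\lambda$ or one of the $\lambda_v$. Put $\Psi_*=\lambda_*/(\lambda_*+\kappa)$ and $V_*=\Psi_*(1-\Psi_*)$. We write $\Psi,V$ in the first case and $\Psi_v,V_v$ in the second. All these functions vanish on samples that are not clean.

For clean $S$, write $\lambda_*(S\circ z)=\rho\lambda_*(S)$, where $\circ$ denotes concatenation. Then $\rho=1$ if $z\in S$, $\rho=0$ if $\bar z\in S$, and $\rho\in[1/3,2/3]$ otherwise. In the last case, $\rho=p_v(z)$ when $\lambda_*=\lambda_v$. The function
$$h_S(r)=\frac{r\lambda_*(S)}{r\lambda_*(S)+\kappa(S)}$$
satisfies
$$h_S'\ge V_*(S)\ \text{ on }[0,1],\qquad h_S'\le9V_*(S)\ \text{ on }[1/3,1].\tag{8}$$
Moreover,
$$\Psi_*(S\circ z)=h_S(\rho)+e(S,z),\qquad e\ge0,\qquad\mathbb E_{z\sim\mathcal D}\,e(S,z)\le t.\tag{9}$$
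Indeed, $0\le e\le1-\kappa(S\circ z)/\kappa(S)$, and each member of $\mathcal G_S$ errs on $z$ with probability at most $t$.

Let $\sigma=\mathbb E\,\mathcal D(S)$ be the expected mass of the sampled points.

**Case 1: $\sigma\ge\varepsilon/2048$.** Let $S'$ be the first $\lceil n/2\rceil$ examples. By subadditivity, $\mathbb E\,\mathcal D(S')\ge\sigma/2$. By Claim E.6 and Chebyshev's inequality, $\mathcal D(S')\ge\sigma/4$ except with probability $16/(n\sigma)$.

Fix such an $S'$. Apply Claim E.5 to $\Psi(S'\circ\cdot)$, with $r=\lfloor n/2\rfloor+1$ and $P=S'$. Appending a point of $S'$ leaves $\Psi$ unchanged, so
$$\mathbb E[\Psi(S)-\Psi(S\circ z)\mid S']\le\sqrt{8/(n\sigma)}.$$
Every $z\notin S$ has $\rho\le2/3$. By (8) and (9), the left side is at least $\frac13\mathbb E[VM\mid S']-t$. Averaging over $S'$ gives
$$\mathbb E[VM]=O(1/\sqrt{m\sigma}).$$
If $\sigma\ge1/2$, divide by $\sqrt\varepsilon$ to obtain the lemma. If $\sigma<1/2$, Claim E.6 gives $\Pr[M<1/4]=O(1/m)$. Then $\mathbb EV\le4\,\mathbb E[VM]+O(1/m)=O(1/\sqrt{\varepsilon m})$.

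**Case 2: $\sigma<\varepsilon/2048$.** Every leaf has mass below $1/2$. Otherwise, points of mass at least $1/(4s)$ would carry total mass at least $1/4$. Each would be sampled with probability at least $1-e^{-n/(4s)}\ge\varepsilon/512$, contradicting the bound on $\sigma$.

For every node $v$, the mean of $|S\cap v|$ lies between $n(\mathcal D(v)-\sigma)$ and $n\mathcal D(v)$. By McDiarmid's inequality, with probability $1-O(1/m)$ all nodes satisfy
$$\big||S\cap v|/n-\mathcal D(v)\big|\le2\cdot10^{-4}.$$
If such a sample is critical, then (7) and the inequality at the root give $|n/m-1|\le5\cdot10^{-4}$. So Claim D.1 applies, and
$$V=\sum_v\frac{\lambda_v\kappa}{(\lambda+\kappa)^2}\le\sum_{v\text{ active}}V_v+\sum_{v\text{ inactive}}\frac{\lambda_v}\lambda\le\sum_{v\text{ active}}V_v+O(1/m).\tag{10}$$
The last step uses $a_0m\ge10^{-4}\sqrt m$.

Fix an active node $v$ of depth $j$. The function $p_v$ has at most five level sets. Each is a child of $v$ or is disjoint from $v$, so each has mass below $0.99$. The two heaviest level sets therefore have mass at least $1/400$ each. Call them $P_+$ and $P_-$, with values $p_+>p_-$. By construction, $p_+-p_-\ge a_j/200$.

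Take $\lambda_*=\lambda_v$. For clean $S$, (8) and (9) give
$$\begin{aligned}
\Psi_v(S\circ z)&\ge h_S(p_+)-\mathbb 1\{\bar z\in S\}&&\text{for }z\in P_+,\\
\Psi_v(S\circ z)&\le h_S(p_-)+9V_v(S)\mathbb 1\{z\in S\}+e(S,z)&&\text{for }z\in P_-.
\end{aligned}$$
Apply Claim E.5 to $\Psi_v$ with $r=n+1$, once for $P_+$ and once for $P_-$. Subtracting and using (8), we obtain
$$\frac{40}{\sqrt n}\ge\frac{a_j}{200}\mathbb EV_v-400\Big(\mathbb E[H\,\mathbb 1\{S\text{ clean}\}]+9\,\mathbb E[V_v\mathcal D(S)]+t\Big).$$
By Claim B.1, the first expectation in parentheses is at most $2t+O(1/m)$. By Claim E.6, the second is at most $\sigma\,\mathbb EV_v+1/\sqrt n$. Since $\varepsilon$ is below a sufficiently small constant, $3600\sigma\le2\varepsilon\le a_0/400$. Rearranging gives
$$\mathbb EV_v=O\Big(\frac1{a_j\sqrt m}\Big).$$
There is at most one active node at each depth, and $\sum_j1/a_j=O(1/\sqrt\varepsilon)$. Substituting in (10) completes the proof. ∎

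## Appendix E. Miscellaneous Lemmas

**Fact E.1 (Standard inequalities; see Boucheron et al., 2013).** *Let $G$ be a function of independent random variables.*

- *(Efron–Stein.) If $G_i$ does not depend on the $i$-th variable, then $\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2$.*
- *(McDiarmid; Hoeffding for sums.) If changing the $i$-th variable changes $G$ by at most $c_i$, then $\Pr[G\ge\mathbb EG+r]\le\exp(-2r^2/\sum_ic_i^2)$.*
- *(Chernoff.) If $G$ is a sum of independent indicators and $r\ge6\,\mathbb EG$, then $\Pr[G\ge r]\le2^{-r}$.*

**Fact E.2 (Bernstein form of bounded differences; see Warnke, 2016).** *Let $G$ be a function of independent Bernoulli variables with means $r_i$. Suppose that changing the $i$-th variable changes $G$ by at most $c_i\le c$. Then for $x>0$,*
$$\Pr[G\ge\mathbb EG+x]\le\exp\Big(-\frac{x^2}{2\sum_ir_ic_i^2+2cx/3}\Big).$$

**Fact E.3.** *For $0<j<n$ and $0<p<1$,*
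$$\Pr[\mathrm{Bin}(n,p)=j]\ge\frac1{\sqrt{8\min\{j,n-j\}}}\exp\Big(-\frac{(j-np)^2}{np(1-p)}\Big).$$

*Proof.* The entropy bound for binomial coefficients (MacWilliams and Sloane, 1977, Chapter 10) shows that the probability is at least $e^{-n\,\mathrm{KL}(j/n\,\|\,p)}/\sqrt{8j(1-j/n)}$. Now use $\mathrm{KL}(q\|p)\le(q-p)^2/(p(1-p))$. ∎

**Fact E.4.** *If a sum of independent indicators has integer mean $N\ge1$, then it equals $N$ with probability at least $1/(4N)$.*

*Proof.* An integer mean is a most likely value of such a sum (Darroch, 1964). By Markov's inequality, the $2N$ values $0,\dots,2N-1$ have total probability at least $1/2$. ∎

**Claim E.5.** *Let $\Psi:\mathcal Z^r\to[0,1]$ be symmetric, let $z_1,\dots,z_r\sim\mathcal D$ be independent, and let $\mathcal D(P)>0$. Then*
$$\big|\mathbb E[\Psi\mid z_r\in P]-\mathbb E\Psi\big|\le\frac1{\sqrt{r\,\mathcal D(P)}}.$$

*Proof.* Let $Y$ count the indices $i$ with $z_i\in P$. By symmetry, the left side equals $|\operatorname{Cov}(\Psi,Y)|/(r\mathcal D(P))$. Apply Cauchy–Schwarz with $\operatorname{Var}\Psi\le1$ and $\operatorname{Var}Y\le r\mathcal D(P)$. ∎

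**Claim E.6.** *For $S\sim\mathcal D^r$, $\ \operatorname{Var}\mathcal D(S)\le\mathbb E[\mathcal D(S)]/r$.*

*Proof.* For distinct $z,z'$, the events $z\notin S$ and $z'\notin S$ are negatively correlated, since $1-\mathcal D(z)-\mathcal D(z')\le(1-\mathcal D(z))(1-\mathcal D(z'))$. So the variance is at most $\sum_z\mathcal D(z)^2(1-\mathcal D(z))^r\Pr[z\in S]$. Finally, $x(1-x)^r\le1/r$ on $[0,1]$. ∎
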